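# Speed Limits of Linear Plug-and-Play Dispatch in DC Microgrids: A Positive-Real Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The port-Hamiltonian controller of Abdolmaleki and Bergna-Diaz steers a dc microgrid to economic dispatch and nominal average voltage, with no line data and no initialization. This article determines how much faster a controller with these guarantees can be. We consider linear time-invariant protocols in which all generators run one fixed rule, of any order, coupled through the communication Laplacian. Performance is the worst excess generation cost accumulated after a unit load step. The grids are linear, with one generator per bus, bounded heterogeneous parameters, and comparable electric and communication Laplacians. Every such protocol that keeps both guarantees with bounded states incurs a cost of order at least $1/(\sigma^2(g+\sigma))$, where $\sigma$ is the algebraic connectivity and $g$ is the load conductance level. The port-Hamiltonian controller attains this order. On a ring of $n$ generators with constant-current loads, the optimal order is therefore $n^6$. It falls to $n^4$ if initialization is allowed. If a bound on the $L/R$ ratios is known, a new initialization-free controller achieves $O(n^4)$. Finally, for load conductances bounded away from zero, the port-Hamiltonian controller is optimal for every individual unit load step, up to multiplicative and additive constants.

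## I. Introduction

The generators of a dc microgrid should divide the load at least cost while holding their average voltage at its nominal value. Distributed secondary controllers achieve this by exchanging data between neighbors. Two further properties are desirable. A *plug-and-play* controller works for all values of the electric parameters. A *self-healing* controller reaches the correct operating point from any initial state and keeps its internal variables bounded.

Abdolmaleki and Bergna-Diaz [1] obtain both properties by interconnecting the grid with a virtual port-Hamiltonian system. Their analysis gives convergence but no rate. The controller places a Laplacian on each side of an integrator, which makes it slow on large sparse networks. We ask whether a better design with the same guarantees exists.

### A. Existing Literature and Research Gap

The consensus controller in [2] uses one Laplacian and requires its states to start with zero mean. The controllers in [3], [4] use two, as do proportional-integral average estimators [5]. The term self-healing is taken from [6]. That work explains that a Laplacian placed only before an integrator makes the result depend on the initial state, while one placed only after it causes drift. Part of the proof of Proposition 2 formalizes this observation.

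Known limits for classes of distributed algorithms include the quadratic convergence time of scalar-state averaging [7] and the growth of noise-induced variance on lattices [8], [9]. For dc grids, the $\mathcal H_2$ scaling of particular voltage controllers is computed in [10]. These results do not involve the requirement that one controller stabilize every electric network.

It is classical that stability against all passive environments forces passivity [11], [12], and Proposition 1 adapts that principle to the present circuits. Stability conditions beyond passivity are also known [13], [14]. Our multiplier $1+\tau s$ is a frequency-domain form of the Brayton–Moser argument [13]. To our knowledge, the loss of speed caused by line-independent design has not been quantified in terms of network size, and no controller in [1]–[4] has been shown to scale optimally.

### B. Contributions

All results concern the linear grids and fixed linear protocols of Section II. First, every plug-and-play protocol is shown to have an impedance bounded, on the positive real axis, by that of a series inductor and capacitor. The capacitance diverges for slowly varying spatial patterns. Second, on grids with bounded parameters and comparable Laplacians, this gives a cost of order at least $1/(\sigma(g+\sigma))$, and at least $1/(\sigma^2(g+\sigma))$ for self-healing protocols. Both orders are attained, the latter by the controller of [1]. Third, a new self-healing controller, stable whenever the $L/R$ ratios obey a known bound, removes the factor $1/(g+\sigma)$. Finally, for load conductances bounded away from zero, the controller of [1] is optimal up to constants for each load step and each pair of graphs.

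Section II defines the model and the controller class. Section III proves the bounds, Section IV evaluates them on examples, and Section V concludes.

We write $\mathbf 1$ for the all-one vector and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. A hat denotes a Laplace transform, a bar a final value, a star the conjugate transpose, and $\mathcal L^+$ the pseudoinverse of $\mathcal L$. Scalars added to matrices are multiples of the identity. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the protocols and on the number $\Gamma$ in Assumption 1.

## II. Microgrid Modeling and Control Objectives

### A. Electric Network, Generators, and Loads

We use the model of [1] with one generator at each of $n\ge2$ buses. The lines form a connected graph with incidence matrix $\mathcal B$. Let $V$ and $I$ be the generator voltages and currents, $U$ the bus voltages, and $F$ the line currents. All are deviations from an optimal steady state. After a step $d\in\mathbb R^n$ in the load currents,

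$$
\begin{aligned}
L_g\dot I&=V-U-R_gI,\\
L_e\dot F&=-\mathcal B^\top U-R_eF,\\
C\dot U&=I+\mathcal BF-GU-d.
\end{aligned}\tag{1}
$$

The parameter matrices are diagonal, with $G\succeq0$ and all others positive definite. Generator connectors and lines are both called *branches*. Branch $l$ has parameters $R_l,L_l$ and current $i_l$. Any droop is regarded as part of the controller.

The model is exact for constant-impedance and constant-current loads. With constant-power loads it is the linearization, and $G$ is the incremental conductance, which is positive under the stability condition of [1].

### B. Economic Dispatch and Excess Cost

Generator $i$ has a quadratic cost with leading coefficient $\alpha_i>0$. Put $w_i=1/(2\alpha_i)$, $W=\mathrm{diag}\{w_i\}$, and

$$\lambda=W^{-1}I,\qquad y=-WV.$$

Then $\lambda$ is the deviation of the incremental costs. The objectives of [1], equal incremental costs and nominal weighted-average voltage, read

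$$\Pi\bar\lambda=0,\qquad \mathbf 1^\top\bar y=0.\tag{2}$$

At each instant, compare the generation cost with the least cost of supplying the same total current. Integrating the difference gives

$$J(d)=\frac12\int_0^\infty\min_{\ell\in\mathbb R}\sum_i w_i(\lambda_i(t)-\ell)^2\,dt,\qquad J_{\max}=\sup_{\|d\|=1}J(d),\tag{3}$$

where the closed loop starts from the zero state. A *grid* is a system (1) together with its weights $w_i$.

### C. Communication Network and Admissible Protocols

The communication graph is undirected and connected. Its weights are normalized so that its Laplacian $\mathcal L$ has spectrum in $[0,4]$, as on a ring with unit weights. The least positive eigenvalue of $\mathcal L$ is $\sigma$.

For a matrix polynomial $M(\mu)=\sum_kM_k\mu^k$, write $M[\mathcal L]=\sum_k\mathcal L^k\otimes M_k$. A *protocol* is a controller

$$\dot x=A[\mathcal L]x+b[\mathcal L]\lambda,\qquad y=c[\mathcal L]x+e[\mathcal L]\lambda,\tag{4}$$

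whose real polynomials $A,b,c,e$ do not depend on the grid or the graph. The number of states per generator and the number of communication hops are arbitrary but fixed. From the zero state, $\hat y=z(s,\mathcal L)\hat\lambda$, where

$$z(s,\mu)=e(\mu)+c(\mu)(s-A(\mu))^{-1}b(\mu)$$

is the *impedance* of the protocol.

*Definition 1:* A protocol is *plug-and-play* if, for every grid, communication graph and $d$, the zero-state response $(\lambda,y)$ converges to a point satisfying (2). It is *self-healing* on a grid if this convergence holds there from every initial state and $x$ remains bounded. If no grid is named, all grids are meant.

Performance is evaluated on grids whose parameters do not degenerate as $n$ grows.

*Assumption 1:* For some $\Gamma\ge1$ and $g\in[0,1]$:

- (a) The diagonal entries of $W,R_g,C$ lie in $[1/\Gamma,\Gamma]$, and $L_l/R_l\le\Gamma$ for all branches.
- (b) $g/\Gamma\preceq G\preceq\Gamma g$.
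- (c) $\mathcal L/\Gamma\preceq\mathcal BR_e^{-1}\mathcal B^\top\preceq\Gamma\mathcal L$.

Condition (c) holds when communication follows the lines, with weights within a factor $\Gamma$ of the line conductances. Under (a), $J(d)\asymp\int_0^\infty\|\Pi\lambda\|^2dt$. We write $\nu=g+\sigma$.

## III. Lower Bounds, Controller Design, and Performance Analysis

### A. Plug-and-Play Operation Forces Positive Realness

A real rational function is *positive real* if it is analytic with nonnegative real part for $\operatorname{Re}s>0$.

*Proposition 1:* For a plug-and-play protocol, $z(\cdot,\mu)$ is positive real for every $\mu\in[0,4]$, and $z(s,0)\to0$ as $s\to0$.

*Proof:* Take a ring for both graphs, with unit communication weights, identical components, and $w_i=1$. Let $d=q$, where $q\ne0$ and $\mathcal Lq=\mu q$. Then

$$\hat\lambda=\frac{q}{s\,[1+Y(R_g+sL_g+z)]},\qquad Y=G+sC+\frac{\mu}{R_e+sL_e}.\tag{5}$$

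Fix $s_0$ with $0<\arg s_0<\pi/2$, and $\zeta\ne0$ with $|\arg\zeta|<\arg s_0$. The numbers $R+s_0L$ with $R,L>0$ fill the open sector $\mathcal S$ of arguments between $0$ and $\arg s_0$. Write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in\mathcal S$ and $1/\zeta_2\in\mathcal S$.

Choose $R_g+s_0L_g=\zeta_1$. For large $R_e$, the number $1/\zeta_2-\mu/(R_e+s_0L_e)$ lies in $\mathcal S$, so some $G,C>0$ give $Y(s_0)=1/\zeta_2$. If $z(s_0,\mu)=-\zeta$, then (5) has a pole at $s_0$, contradicting convergence. Hence $z(s_0,\mu)\ne-\zeta$. Replacing $\mathcal S$ by the positive half-line shows that $z(s_0,\mu)\neq-1$ for real $s_0>0$ as well.

Let $s_0$ approach the imaginary axis. By conjugate symmetry and continuity, $z$ takes no value in the open left half-plane on that axis or at infinity. Thus the number of right half-plane solutions of $z(s,\mu)=\xi$, with multiplicity, is the same for all $\xi$ with $\operatorname{Re}\xi<0$. It is zero for $\xi=-1$. Therefore $\operatorname{Re}z\ge0$ in the right half-plane, which also excludes poles there. The eigenvalues of rings are dense in $[0,4]$, so continuity gives the claim for all $\mu$.

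Finally, take $q=\mathbf 1$. By symmetry and (2), $\bar y=0$, and then (1) gives $\bar\lambda=\mathbf 1/(1+GR_g)\ne0$. Hence $z(s,0)=\hat y_1/\hat\lambda_1\to0$. ∎

### B. An Envelope for the Controller Impedance

*Proposition 2:* Consider a plug-and-play protocol. With $p=1$, there is a constant $K$ such that

$$0\le z(s,\mu)\le K\Big(s+\frac{\mu^p}{s}\Big)\qquad\text{for all }s>0,\ \mu\in[0,4].\tag{6}$$

If the protocol is also self-healing, the same holds with $p=2$.

*Proof:* Proposition 1 and Harnack's inequality in the half-plane give

$$0\le z(s,\mu)\le z(r,\mu)\max\{s/r,\ r/s\},\qquad s,r>0.\tag{7}$$

For $\mu$ bounded away from zero, (6) follows by fixing $r>\max_{[0,4]}\|A(\mu)\|$. It therefore suffices to find $\zeta>0$ such that

$$z(\zeta\mu^{p/2},\mu)=O(\mu^{p/2})\qquad\text{as }\mu\downarrow0.\tag{8}$$

Indeed, (7) then gives (6) for small positive $\mu$, and the case $\mu=0$ follows by continuity.

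*Case $p=1$.* Write $z=P_1/P_0$ with $P_0=\det(s-A(\mu))$. We may assume that the polynomial $P_1$ is nonzero. For $P=\sum P_{ik}s^i\mu^k$ and $a>0$, let

$$o_P(a)=\min\{ia+k:P_{ik}\ne0\}.$$

The function $\psi=o_{P_1}-o_{P_0}$ is continuous and piecewise affine, with integer slopes and intercepts.

For all but finitely many $a$, each minimum is attained by a single monomial. For such $a$ and $\operatorname{Re}\zeta>0$,

$$\mu^{-\psi(a)}z(\mu^a\zeta,\mu)\to\gamma\zeta^{\,i}\qquad\text{as }\mu\downarrow0,$$

where $\gamma\ne0$ and $i=\psi'(a)$. The limit has nonnegative real part on the whole half-plane, so $|i|\le1$. Distinct affine functions with slopes in $\{-1,0,1\}$ and integer intercepts meet only at multiples of $1/2$. Hence $\psi(a)=ia+k$ with a single pair $(i,k)$ throughout $(0,1/2]$.

For small $a$, the minimizing monomials have the least power of $\mu$ and, subject to that, the least power of $s$. Since $P_0(s,0)\not\equiv0$, we get $k\ge0$. If $k=0$, then $i$ is the order of $z(s,0)$ at $s=0$, so $i=1$ by Proposition 1. In all cases $\psi(1/2)\ge1/2$.

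The coefficient of the lowest power of $\mu$ in $P_0(\zeta\sqrt\mu,\mu)$ is a nonzero polynomial in $\zeta$. Any $\zeta>0$ that is not one of its roots satisfies (8).

*Case $p=2$.* Let $A_0,b_0,c_0,e_0$ be the values of the polynomials at $\mu=0$. On a uniform ring as above, consider solutions that are equal at all buses, with $F=0$. They give three facts.

1. If $A_0v=0$, then $c_0v=0$. Indeed, $x=v$, $\lambda=0$, $y=c_0v$, $U=-y$ is an equilibrium for the load $d=Gy$, and it must satisfy (2).
2. A zero eigenvalue of $A_0$ is semisimple. Otherwise $A_0v'=v\ne0$ and $A_0v=0$ for some $v,v'$. Then $x=v'+tv$, $\lambda=0$, $y=c_0v'$, $U=-y$ is an unbounded solution for $d=Gy$.
3. $b_0\in\operatorname{range}A_0$. To see this, average $\dot x=A_0x+b_0\lambda$ over long intervals after a uniform load step. The state is bounded and $\bar\lambda\ne0$.

Use coordinates adapted to $\ker A_0\oplus\operatorname{range}A_0$. Then $A_0=\mathrm{diag}(0,\check A)$ with $\check A$ invertible, $b_0=(0;\check b)$, and $c_0=(0,\check c)$. Proposition 1 gives $e_0=\check c\check A^{-1}\check b$.

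In the equation $(\zeta\mu-A(\mu))v=b(\mu)$, divide the first block row by $\mu$. As $\mu\to0$, the right side stays bounded. The matrix tends to a block triangular matrix with diagonal blocks $\zeta-E$ and $-\check A$, where $E$ is the upper left block of $A'(0)$.

Choose $\zeta>0$ outside the spectrum of $E$. Then $v=O(1)$, and its second block is $-\check A^{-1}\check b+O(\mu)$. Hence $z(\zeta\mu,\mu)=e(\mu)+c(\mu)v=O(\mu)$, which is (8). ∎

*Remark 1:* The right side of (6) is the impedance of an inductor in series with a capacitance $1/(K\mu^p)$. In the slowest spatial mode, this capacitance is charged through a grid resistance of order $1/\nu$. The next proof shows that the resulting time constant cannot be avoided.

### C. Lower Bound on the Excess Cost

*Proposition 3:* For every plug-and-play protocol, and every grid and graph satisfying Assumption 1,

$$J_{\max}\gtrsim\frac1{\sigma^p(g+\sigma)}$$

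with $p=1$. If the protocol is also self-healing, the bound holds with $p=2$.

*Proof:* For real $s>0$, define the positive definite matrices

$$Y(s)=G+sC+\mathcal B(R_e+sL_e)^{-1}\mathcal B^\top,\qquad Z(s)=W\big(R_g+sL_g+Y(s)^{-1}\big)W.$$

Eliminating $\hat U$ and $\hat F$ from (1) gives

$$S\hat\lambda=WY^{-1}d/s,\qquad S=z(s,\mathcal L)+Z(s)\succ0.\tag{9}$$

Fix $s=\sigma^p\nu/80$, so that $s\le\min\{1,\nu\}$. Let $q$ be a unit eigenvector of $\mathcal L$ for $\sigma$. Choose $a\in\mathbb R$ so that $\phi=q+a\mathbf 1$ satisfies $\mathbf 1^\top S\phi=0$. Put

$$h=Y^{-1}W\phi,\qquad d=h/\|h\|.$$

Assumption 1 gives $Y\preceq\Gamma(g+s+\mathcal L)$. Consequently $1\le\|\phi\|\lesssim\|h\|$ and $\phi^\top Y\phi\lesssim\nu\|\phi\|^2$. By the Cauchy–Schwarz inequality and $Yh=W\phi$,

$$\|\phi\|^4\lesssim(\phi^\top Yh)^2\le(\phi^\top Y\phi)(h^\top W\phi)\lesssim\nu\|\phi\|^3\|h\|.$$

Hence $\|h\|\gtrsim1/\nu$. Next,

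$$S\phi=z(s,\sigma)q+z(s,0)a\mathbf 1+W(R_g+sL_g)W\phi+Wh.$$

By (6), $\|S\phi\|\lesssim\sigma^p/s+\|\phi\|+\|h\|\lesssim\|h\|$.

Multiply (9) by $\phi^\top$. Since $S\phi\perp\mathbf 1$,

$$\|h\|/s=(S\phi)^\top\Pi\hat\lambda\lesssim\|h\|\,\|\Pi\hat\lambda\|.$$

Thus $s\|\Pi\hat\lambda(s)\|\gtrsim1$. A second use of the Cauchy–Schwarz inequality yields

$$\int_0^\infty\|\Pi\lambda\|^2dt\ge2s\|\Pi\hat\lambda(s)\|^2\gtrsim1/s.\qquad∎$$

The proof also bounds the duration of the error. With $T=80/(\sigma^p\nu)$, the average $T^{-1}\int_0^\infty e^{-t/T}\|\Pi\lambda\|\,dt$ is still at least a fixed fraction of the load step.

*Remark 2:* The case $p=1$ survives tuning with bounded gains if the average voltage is held at all times, as it is in [1]. Suppose that a plug-and-play protocol has $z(s,0)\equiv0$, and that $A,b,c,e$ and their derivatives have norm at most $\Lambda$ on $[0,4]$. At $r=\Lambda+1$, differentiation in $\mu$ gives $z(r,\mu)\le\Lambda(1+\Lambda)^2\mu$. By (7), the constant in Proposition 3 for $p=1$ then depends only on $\Lambda$ and $\Gamma$. This holds even if the order and coefficients are chosen for the given grid.

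### D. Controller Design and Stability

For $k_I>0$, $k_P\ge0$ and $p\in\{1,2\}$, consider

$$\Sigma_p:\quad\dot x=k_I\mathcal L\lambda,\quad y=k_P\mathcal L\lambda+\mathcal L^{p-1}x,\qquad z=k_P\mu+\frac{k_I\mu^p}{s}.$$

The protocol $\Sigma_2$ is the controller of [1] with a common integral gain. The protocol $\Sigma_1$ is a cost-weighted variant of [2]. For $\tau>0$, we also propose

$$\Sigma_3:\quad\dot x=\mathcal L(\lambda-\mathcal Lx),\quad\dot\xi=\mathcal Lx,\quad y=\mathcal L(\xi+\tau\mathcal Lx),\qquad z=\frac{\mu^3(1+\tau s)}{s(s+\mu^2)}.$$

It needs two states per generator and two rounds of neighbor exchange.

Our tool is Tellegen's identity. For a solution of (1) proportional to $e^{st}$, with real load amplitude $d$, the complex amplitudes satisfy

$$\sum_l(R_l+sL_l)|i_l|^2+U^*(G+s^*C)U+\lambda^*y=-d^\top U.\tag{10}$$

To obtain it, multiply the first two equations of (1) by $I^*$ and $F^*$, add them, and substitute the third.

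*Proposition 4:* The protocols $\Sigma_1$ and $\Sigma_2$ are plug-and-play, and $\Sigma_2$ is self-healing. The protocol $\Sigma_3$ is self-healing on every grid whose branches satisfy $L_l/R_l\le\tau$.

For $\Sigma_2$ with $G\succ0$, this is essentially the stability result of [1].

*Proof:* The averages of the controller states are constant. In $\Sigma_2$ and $\Sigma_3$ they affect no other variable, and in $\Sigma_1$ the average starts at zero. We may thus restrict these states to $\mathbf 1^\perp$. Then $\mathbf 1^\top y=0$, and every equilibrium has $\mathcal L\lambda=0$. It remains to show that the restricted closed loop is Hurwitz.

For $\Sigma_1$ and $\Sigma_2$, choose any $\tau\ge\max_lL_l/R_l$. Suppose that $s\ne0$ is an eigenvalue with $\operatorname{Re}s\ge0$. By conjugation, assume $\operatorname{Im}s\ge0$. It is not an eigenvalue of the controller, so the eigenvector satisfies $y=z(s,\mathcal L)\lambda$.

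Set $d=0$ in (10), divide by $1+\tau s$, and expand $\lambda^*y$ in eigenvectors of $\mathcal L$. Every nonzero term then has argument in $(-\pi,0]$. Such terms cannot sum to zero. Hence $I$, $F$ and $U$ vanish, and so does the controller state, a contradiction.

If $s=0$, then $\mathcal L\lambda=0$ and $\lambda^*y=0$, so (10) gives $I=0$ and $F=0$. By (1), $U=V$ is a multiple of $\mathbf 1$. It vanishes because $\mathbf 1^\top WV=0$. Then $y=0$, and the restricted controller state vanishes too. ∎

### E. Upper Bounds on the Excess Cost

In this subsection, Assumption 1 holds, $\|d\|=1$, and the controller is one of the three above. We take $\tau=2\Gamma$ for $\Sigma_1$ and $\Sigma_2$, and require $\tau\ge2\Gamma$ for $\Sigma_3$. The variables now denote amplitudes of the response to the load $de^{\mathrm j\omega t}$. Put

$$u=\Pi\lambda,\qquad D=\sum_lR_l|i_l|^2+U^*GU,\qquad N(\mu)=-\operatorname{Im}\frac{z(\mathrm j\omega,\mu)}{1+\mathrm j\omega\tau}\ge0.$$

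*Lemma 1:* There is a function $\eta(\omega)\ge0$ such that, for $0<\omega\le1$,

$$\nu\|U\|^2\lesssim D,\qquad\omega\|U\|^2\lesssim\eta,\qquad u^*N(\mathcal L)u\le\eta.\tag{11}$$

Moreover,

$$\int_0^\infty\frac{\eta}{\omega}\,d\omega\lesssim\frac1\nu,\qquad J(d)\lesssim1+\int_0^1\frac{\|u\|^2}{\omega^2}\,d\omega.\tag{12}$$

*Proof:* Let $0\le\omega\le1$. Assumption 1 gives $g\|U\|^2+\|I\|^2\lesssim D$ and

$$\sigma\|\Pi U\|^2\lesssim U^*\mathcal BR_e^{-1}\mathcal B^\top U=\sum_{\text{lines}}\frac{|R_l+\mathrm j\omega L_l|^2}{R_l}|i_l|^2\lesssim D.$$

Since $\mathbf 1^\top y=0$, we have $\mathbf 1^\top WU=-\mathbf 1^\top W(R_g+\mathrm j\omega L_g)I$. Thus $\|U\|\lesssim\|\Pi U\|+\|I\|$, and the first inequality of (11) follows.

Let $f(s)=-d^\top U(s)/(1+\tau s)$, where $U(s)$ is the amplitude for the load $de^{st}$. Define $\eta=-\operatorname{Im}f(\mathrm j\omega)$. By (10),

$$\eta=\frac{\omega}{1+\tau^2\omega^2}\Big[\sum_l(\tau R_l-L_l)|i_l|^2+U^*(C+\tau G)U\Big]+u^*N(\mathcal L)u.\tag{13}$$

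As $\tau R_l-L_l\ge R_l$, this proves the rest of (11).

By Proposition 4, the strictly proper function $f$ is stable. The Kramers–Kronig relation therefore gives $\int_0^\infty\eta\,\omega^{-1}d\omega=\pi f(0)/2$. At $\omega=0$, (10) gives $f(0)=D\le\|U\|\lesssim\sqrt{D/\nu}$, so $f(0)\lesssim1/\nu$.

By Plancherel's theorem, $J(d)\asymp\int_0^\infty\|u\|^2\omega^{-2}d\omega$. For $\omega\ge1$, (13) and $\eta\le\|U\|/|1+\mathrm j\omega\tau|$ imply $\|I\|^2+\|U\|^2\lesssim\|U\|$. Hence $\|u\|\lesssim1$ at these frequencies, which completes (12). ∎

*Proposition 5:* Under Assumption 1, the protocol $\Sigma_p$ satisfies $J_{\max}\asymp1/(\sigma^p(g+\sigma))$ for $p=1,2$.

*Proof:* For $\omega\le1$, we have $N(\mu)\gtrsim\mu^p/\omega$. By (11), $\|u\|^2/\omega^2\lesssim\sigma^{-p}\eta/\omega$, and (12) gives the upper bound. Propositions 3 and 4 give the lower bound. ∎

*Proposition 6:* Under Assumption 1, the protocol $\Sigma_3$ with $\tau\ge2\Gamma$ satisfies $J_{\max}\lesssim1/\sigma^2$, uniformly in $g\in[0,1]$.

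*Proof:* Fix $0<\omega\le1$ and put $M(\mu)=\mu^3/(\omega^2+\mu^4)$. Then $N(\mu)=\mu^2M(\mu)/\omega$, which is increasing in $\mu$, and $\operatorname{Re}z=-M+\omega\tau N\ge-M$. The real part of (10) gives $D\le\|U\|+u^*M(\mathcal L)u$. Using $\|U\|\lesssim\sqrt{D/\nu}$, we obtain

$$D\lesssim1/\nu+u^*M(\mathcal L)u.$$

For a cutoff $m\ge\sigma$, split $u=u_1+u_2$, where $u_1$ contains the eigencomponents of $\mathcal L$ with eigenvalues below $m$. By (11),

$$\|u_2\|^2\le\frac{\omega(\omega^2+m^4)}{m^5}\,\eta,\qquad D\lesssim\frac1\nu+\frac{\omega\eta}{m^2}+\frac{m^3}{\omega^2}\|u_1\|^2.\tag{14}$$

Choose $\phi=u_1+a\mathbf 1$ with $\mathbf 1^\top W\phi=0$. Then $\|\phi\|\ge\|u_1\|$, $\phi^*\mathcal L\phi\le m\|\phi\|^2$, and $\phi^*I=\phi^*W\phi+\phi^*Wu_2$. On the other hand, $I=-\mathcal BF+(G+\mathrm j\omega C)U+d$. The Cauchy–Schwarz inequality, Assumption 1 and (11) give

$$|\phi^*I|\lesssim\|\phi\|\big(\sqrt{(m+g)D}+\sqrt{\omega\eta}+1\big).$$

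Combining this with (14), for some $K_0\ge1$ depending only on $\Gamma$ and $\tau$,

$$\|u_1\|^2\le K_0\Big[\|u_2\|^2+\omega\eta+1+(m+g)\Big(\frac1\nu+\frac{\omega\eta}{m^2}+\frac{m^3}{\omega^2}\|u_1\|^2\Big)\Big].\tag{15}$$

Set $\omega_0=(2K_0\sigma^3\nu)^{1/2}\ge\sigma^2$. For $\omega\le\omega_0$, take $m=\sigma$, so that $u_1=0$. For $\omega>\omega_0$, define $m>\sigma$ by $2K_0m^3(m+g)=\omega^2$. In both cases (14) gives

$$\|u_2\|^2\lesssim\omega\eta\,(m+g)/m^2\le\omega\eta\,\nu/\sigma^2.$$

For $\omega>\omega_0$, the last term of (15) equals $\|u_1\|^2/2$ and can be absorbed. Also $1\le(m+g)/\nu\le m/\sigma$, so $((m+g)/\nu)^4\le(\omega/\omega_0)^2$. Since $\nu/\sigma^2\ge1/4$, we conclude that

$$\|u_1\|^2\lesssim\omega\eta\,\nu/\sigma^2+(\omega/\omega_0)^{1/2}.$$

By (12),

$$J(d)\lesssim1+\frac{\nu}{\sigma^2}\cdot\frac1\nu+\int_{\omega_0}^\infty\frac{d\omega}{\omega_0^{1/2}\omega^{3/2}}\lesssim\frac1{\sigma^2}.\qquad∎$$

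### F. Optimality for Each Load Step

When the loads provide uniform damping, the comparison with $\Sigma_2$ holds for every load step. The two graphs may then be unrelated.

*Proposition 7:* Let Assumption 1(a) and (b) hold with $g=1$. For every plug-and-play self-healing protocol $\Sigma$, every communication graph, and every unit vector $d$,

$$J_{\Sigma_2}(d)\lesssim1+J_\Sigma(d).$$

*Proof:* Letting $s\to0$ in (9) gives $\bar y+Z(0)\bar\lambda=WY(0)^{-1}d$. Together with (2), this determines $\bar\lambda$ and $\bar y$ independently of the protocol, and $\|\bar\lambda\|\lesssim1$.

Let $0<s\le1$. We have $(1+\Gamma s)^{-1}Y(0)\preceq Y(s)\preceq(1+\Gamma^2s)Y(0)$. Hence $\|Y(s)^{-1}-Y(0)^{-1}\|\lesssim s$, and all eigenvalues of $Z(s)$ are $\asymp1$. For the protocol $\Sigma$, put $\varepsilon=\hat\lambda-\bar\lambda/s$. Since $z(s,0)\le Ks$, (9) becomes

$$S\varepsilon=\bar y/s+r,\qquad\|r\|\lesssim1.\tag{16}$$

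Multiplying (16) by $\mathbf 1^\top$ bounds the mean of $\varepsilon$ and gives $\|\varepsilon\|\lesssim1+\|\Pi\hat\lambda\|$. By (6), $\|s(s+\mathcal L^2)^{-1}S\|\lesssim1$. Therefore

$$\|(s+\mathcal L^2)^{-1}\bar y\|^2\lesssim1+\|\Pi\hat\lambda(s)\|^2.$$

Integrate over $s\in(0,1)$. On the left, $\int_0^1(s+\mu^2)^{-2}ds\ge1/(17\mu^2)$ for $0<\mu\le4$. On the right, use Hilbert's inequality [15] in the form $\int_0^\infty|\hat v(s)|^2ds\le\pi\int_0^\infty|v(t)|^2dt$. This yields

$$\|\mathcal L^+\bar y\|^2\lesssim1+J_\Sigma(d).$$

For $\Sigma_2$, use the storage function of [1]. It is the inductor and capacitor energy of the deviation from the final state, plus $\|x-\bar x\|^2/(2k_I)$, where $\bar x=\mathcal L^+\bar y$. Its derivative is at most $-(I-\bar I)^\top R_g(I-\bar I)$. By (10) at $s=0$ and $G\succeq1/\Gamma$, its initial electric part is $\lesssim1$. Hence $J_{\Sigma_2}(d)\lesssim1+\|\mathcal L^+\bar y\|^2$. ∎

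## IV. Case Studies and Results

### A. Scaling on Rings and Meshes

Let communication follow the lines, and let Assumption 1 hold with fixed $\Gamma$. A ring has $\sigma\asymp n^{-2}$, and a square mesh has $\sigma\asymp n^{-1}$. Propositions 3, 5 and 6 give the following orders for $J_{\max}$. In the first two rows, no protocol with the stated guarantees has a smaller order.

| Guarantees | Controller | Ring, $g=0$ | Ring, $g=1$ | Mesh, $g=0$ |
|---|---|---|---|---|
| Plug-and-play and self-healing | $\Sigma_2$ | $\Theta(n^6)$ | $\Theta(n^4)$ | $\Theta(n^3)$ |
| Plug-and-play | $\Sigma_1$ | $\Theta(n^4)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Self-healing for bounded $L/R$ | $\Sigma_3$ | $O(n^4)$ | $O(n^4)$ | $O(n^2)$ |

The entries for rings with $g=0$ remain valid whenever $g=O(n^{-2})$.

### B. A Uniform Ring With Realistic Parameters

On a uniform ring with unit communication weights, apply a load step $q$ with $\mathcal Lq=\sigma q$. The total demand is unchanged, so the entire response $I$ is misallocated current. Formula (5) holds for $\hat I$ with $z$ replaced by $z/w^2$. For $\Sigma_p$ it gives exactly

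$$\int_0^\infty I\,dt=T_p\,q,\qquad T_p=\frac{w^2}{k_I\sigma^p(G+\sigma/R_e)}.$$

We take $\alpha=0.12$, $k_I=100$ and $R_e=0.5\,\Omega$ from the test system of [1]. Its $20\,\Omega$ loads, with their constant-power parts, have $G=0.01$ S at nominal voltage. Evaluating the formula gives the following times.

| $n$ | 6 | 30 | 60 |
|---|---|---|---|
| $T_2$ | 0.086 s | 930 s | 45,000 s |
| $T_1$ | 0.086 s | 41 s | 500 s |

Gains that are fast for six generators thus leave a misallocation lasting hours for sixty.

*Remark 3:* The bound with $p=2$ relies on the states being held at the generators, as in (4). Controllers with states on the links, in the style of [16], lie outside this class. If $\mathcal L=\mathcal B_c\mathcal B_c^\top$, then $\dot\xi=k_I\mathcal B_c^\top\lambda$, $y=k_P\mathcal L\lambda+\mathcal B_c\xi$ realizes $\Sigma_1$ with $x=\mathcal B_c\xi\perp\mathbf 1$. The initial value of $\xi$ is then free, but both ends of each link must hold the same copy of its state.

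## V. Conclusions

Among fixed linear Laplacian-coupled protocols that are plug-and-play and self-healing, the controller of [1] has the optimal order of excess cost on grids satisfying Assumption 1. That order is $n^6$ on rings with constant-current loads, and no fixed number of additional states or communication hops lowers it. Allowing initialization gains a factor of order $n^2$ on such rings. Knowing a bound on the $L/R$ ratios gains at least as much.

The sixth-power bound does not cover nonlinear or time-varying controllers, states shared along links, or gains tuned to the network size. Whether nonlinear or time-varying rules at the generators can beat it while keeping both guarantees remains open.
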